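# Controllability and observability of clustered tensegrity systems through a single string

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how much of the motion of a clustered tensegrity system (CTS) can be controlled by the tension of one string and observed from its total length. The model is planar or spatial and undamped, with a constant mass matrix, linear elastic passive members of positive rest length, and no contact between members. The load-carrying members must connect the free nodes and reach two pinned nodes in the plane, or three non-collinear ones in space. An explicit test on the shape is first given. Almost every shape passes it, for every clustering and every choice of masses and stiffnesses. At such shapes the accessibility and observability rank conditions hold for all velocities. Then, it is shown that inside a bounded energy well, arbitrarily small changes of the one tension steer the structure exactly between any two states whose shapes pass the test. Moreover, with $n$ degrees of freedom, $2n$ readings of the string length determine the state locally, which yields a feedback law for periodic motions. Examples show that the linearized model can miss this controllability, and that some shapes must be excluded.

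## 1. Introduction

A tensegrity changes its shape when its strings are pulled, and each independently driven string needs a motor and a sensor. Clustering saves hardware by running one string over pulleys through several segments. The apparent price is that these segments share one tension, and that the motor measures only the sum of their lengths.

Several studies have addressed such systems. For example, Moored and Bart-Smith analyzed their mechanisms and stability [2]. Kan *et al.* simulated their deployment [3]. Goyal *et al.* designed the structure, sensing and control of tensegrities together, using linearized models [4]. Ma, Chen and Skelton derived the nonlinear dynamics of a general CTS and a shape control law [1]. Their law solves a linear system for the active forces, so with one motor it can prescribe the acceleration of at most one coordinate. However, these works do not determine which states a CTS can reach, or what its string lengths reveal.

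The closest results concern networks of oscillators. Sarychev proved that one force controls a periodic chain of particles on a line with a generic potential [5]. Cuneo and Eckmann treated all connected networks, for one-dimensional motion and almost all polynomial potentials of degree at least three [6]. Cuneo *et al.* allowed motion in any dimension, with all components of the force available at the driven nodes [7]. With one driven node, their graph condition admits only a chain.

In this paper, we show that one scalar input suffices for every connected, anchored CTS in the undamped model of Section 2, inside bounded energy wells and outside a null set of shapes. No genericity of the material parameters is required, so identical members and symmetric designs are allowed. The reason is that a segment length is a square root. In complex time each segment has its own branch points, and these allow the sum of the lengths to be taken apart.

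Some ingredients are borrowed. Gkioulekas *et al.* used complex paths that change the sign of a single edge length in static distance geometry [8]. Taking control of a network step by step follows [6]. The passage from a rank condition to controllability by recurrence is due to Lobry and Bonnard [9, 10]. The duality of controllability and observability for Hamiltonian systems is due to van der Schaft [11].

The paper proceeds as follows. Section 2 gives the model, and Section 3 the test on shapes. Section 4 proves the rank condition (Theorem 4.5). Section 5 derives the open-loop and closed-loop results (Theorems 5.1 and 5.3). Section 6 presents examples, and Section 7 concludes.

## 2. Notation and model

### 2.1 Assumptions on the members

**Assumption 2.1.** The structure lies in $\mathbb R^d$, with $d=2$ or $3$.

- **Nodes.** There are $N$ free nodes, and some nodes pinned at distinct points. External loads, including gravity, are constant.
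- **Segments.** Each segment joins two nodes, at least one of them free. No two segments join the same pair.
- **Members.** The segments are partitioned into bars, each of one segment, and strings, each of one or more. One string is active and its tension $u\ge0$ is the input. The other members are linear elastic, with positive stiffness and positive rest length. Passive strings may go slack.
- **Joints.** Pins and pulleys are frictionless points. Damping and contact are neglected.
- **Mass.** The mass matrix is $M=M_0\otimes I_d$, where $M_0$ is constant, symmetric and positive definite, with nonnegative entries.

Lumped masses have this form. So does the consistent mass matrix of [1], if the flow of string mass over the pulleys is neglected. We never use that the active segments are consecutive, so several strings driven with a common tension may count as one.

### 2.2 Coordinates and dynamics

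A *shape* is the vector $q\in\mathbb R^n$ of free nodal coordinates, with $n=dN$. A *state* is a pair $x=(q,v)$, where $v=\dot q$. Let $c_e\in\mathbb R^N$ be the row of the connectivity matrix for segment $e$, restricted to the free nodes. Put

$$h_e=(c_e^T\otimes I_d)q+b_e,\qquad r_e=h_e\cdot h_e,\qquad l_e=\sqrt{r_e},$$

where the constant $b_e$ accounts for a pinned end. For $w\in\mathbb R^n$, write $w_e=(c_e^T\otimes I_d)w$. The set $Q$ of shapes with all $l_e>0$ is connected, because its complement is a finite union of affine subspaces of codimension $d$.

Let $A$ be the set of active segments and $L=\sum_{a\in A}l_a$ their total length. A passive member $j$ has length $l_{cj}=\sum_{e\in j}l_e$ and energy $\frac12k_j(l_{cj}-l_{0j})^2$, replaced by zero for a slack string. With $V$ the sum of these energies and the linear potential of the loads, the dynamics are

$$M\ddot q=-\nabla V(q)-u\,\nabla L(q). \tag{1}$$

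Let $\wedge$ denote the cross product, or the determinant when $d=2$. For distinct segments $a,e$, there is a shape with $h_a=0\ne h_e$, and one with $h_a\wedge h_e\ne0$. In particular, the polynomials $r_e$ are pairwise non-proportional. They are irreducible over $\mathbb R$ since $d\ge2$, so no nonempty product of distinct $r_e$ is a square. The standard theorem on multiquadratic field extensions then gives:

**(I)** The products of distinct lengths $l_e$, including the empty product, are linearly independent over the rational functions of $q$.

### 2.3 Engaged segments and inertial coupling

At a given shape, a segment is *engaged* if it belongs to a bar, the active string, or a taut passive string. The structure is *anchored* at this shape if:

1. the engaged segments between free nodes connect all the free nodes;
2. the pinned ends of engaged segments include $d$ affinely independent points.

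In that case the engaged $c_e$ span $\mathbb R^N$. Define

$$\beta_{ab}=c_a^TM_0^{-1}c_b,$$

so that $\beta_{aa}>0$. We call $a$ and $b$ *coupled* if $\beta_{ab}\neq0$. Adjacent segments need not be coupled, but the following always holds.

**Lemma 2.2.** In an anchored structure, any two engaged segments are joined by a chain of coupled engaged segments.

*Proof.* Otherwise the engaged segments split into nonempty sets $S_1,S_2$ with no coupling between them. The spaces $Z_i=M_0^{-1}\operatorname{span}\{c_e:e\in S_i\}$ are then $M_0$-orthogonal complements, so

$$Z_1=\{y:c_e^Ty=0\text{ for all }e\in S_2\}.$$

A basis of $Z_1$ is given by the indicator vectors of the components without a pinned node in the graph with edge set $S_2$. The space $Z_2$ has a similar basis.

Since $M_0$ has nonnegative entries and positive diagonal, orthogonal indicator vectors have disjoint supports. The two bases have $N$ vectors in all, so each is supported on one node. Thus every free node meets only $S_1$ or only $S_2$, which contradicts connectedness. ∎

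## 3. Resolved shapes

This section gives the test on shapes. In Sections 3 and 4, "segment" means engaged segment.

### 3.1 Complex rates

For a shape $q\in Q$ and a velocity $w$, combine the strain rate and the turning rate of a segment into one number:

$$\lambda_e=\frac{h_e\cdot w_e+i\,|h_e\wedge w_e|}{r_e}.$$

For complex $z$,

$$r_e(q+zw)=r_e(q)\,(1+z\lambda_e)(1+z\bar\lambda_e). \tag{2}$$

We say that $w$ *isolates* $e$ if $\operatorname{Im}\lambda_e>0$ and $\lambda_e\neq\lambda_b$ for all $b\ne e$. Then $z_e=-1/\lambda_e$ is a non-real simple zero of (2), and it is not a zero for any other segment.

The *tug of the string* is the velocity $M^{-1}\nabla L$. The *tug of segment* $a$ is $M^{-1}\nabla r_a/2$. Their components are, respectively,

$$w_e=\sum_{b\in A}\beta_{eb}\,h_b/l_b,\qquad w_e=\beta_{ea}h_a. \tag{3}$$

### 3.2 The test

A shape in $Q$ is *regular* if the vectors $h_e$ span $\mathbb R^d$ and no passive string has an elongation $l_{cj}-l_{0j}$ equal to zero or to the length of one of its own segments.

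**Definition 3.1.** A regular shape at which the structure is anchored is *resolved* if its segments can be ordered as follows. Each segment after the first is isolated by the tug of an earlier one. The first is an active segment $a$ satisfying one of these conditions:

- **(a)** $A=\{a\}$.
- **(b)** The tug of the string isolates $a$.
- **(c)** No two distinct active segments are coupled, the tug of the string gives $\lambda_a\ne\lambda_e$ for all $e\neq a$, and $h_a\wedge(M^{-1}\nabla V)_a\ne0$.

These conditions are open in $q$.

**Lemma 3.2.** Almost every shape at which the structure is anchored is resolved.

*Proof.* Fix one of the finitely many anchored sets of engaged segments, and extend the corresponding formula for $V$ to $Q$. A nonzero analytic function on $Q$ vanishes only on a null set. It therefore suffices to show that none of the required inequalities fails identically. This is clear for regularity.

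Suppose $e\ne a$ and $\beta_{ea}\ne0$. Under the tug of $a$, we have $h_e\wedge w_e\not\equiv0$, and $|\lambda_b|^2=\beta_{ba}^2r_a/r_b$ for every $b$. Since $r_e$ is proportional to no other $r_b$, this tug isolates $e$ almost everywhere. By Lemma 2.2, the ordering can be completed from any first segment.

Now take the tug of the string, with $a\in A$ and $e\neq a$. The coefficient of $1/l_a$ in $\operatorname{Re}(\lambda_a-\lambda_e)$ is

$$\beta_{aa}-\beta_{ea}\,h_e\cdot h_a/r_e.$$

This rational function is nonzero where $h_a=0\ne h_e$. By (I), $\lambda_a\ne\lambda_e$ almost everywhere.

If two distinct active segments $a,b$ are coupled, the coefficient of $1/l_b$ in $h_a\wedge w_a$ is $\beta_{ab}h_a\wedge h_b\not\equiv0$. Thus (b) holds almost everywhere.

Otherwise, Lemma 2.2 shows that $a\in A$ is coupled to a segment $e$ of some passive member $j$. Expand $h_a\wedge(M^{-1}\nabla V)_a$ in the products of (I). The coefficient of $l_e$ is

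$$-k_jl_{0j}\beta_{ae}\,h_a\wedge h_e/r_e\not\equiv0,$$

so (c) holds almost everywhere. ∎

## 4. The rank condition

In this section we work with shapes near a resolved shape $q_0$, and with arbitrary velocities. The engaged set is then constant and $V$ is analytic.

### 4.1 Visible functions

Let $p=Mv$ and $H=\frac12v^TMv+V$. Write $X_F=(\partial F/\partial p,-\partial F/\partial q)$ for the Hamiltonian field of $F$. Eq. (1) becomes

$$\dot x=f+ug,\qquad f=X_H,\quad g=X_L.$$

Let $\mathcal L$ be the span of $L$ and its iterated derivatives along $f$ and $g$, and put

$$\mathcal N(x)=\{\xi: dF(x)\xi=0\text{ for all }F\in\mathcal L\}.$$

The fields $X_F$ with $F\in\mathcal L$ form the ideal generated by $g$ in the Lie algebra of $f$ and $g$. Their values at $x$ fill the symplectic complement of $\mathcal N(x)$. Hence $\mathcal N(x)=0$ is both the observability rank condition for the output $L$ and the strong accessibility rank condition for the input $u$ [11].

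Call an analytic function *visible* on an open set of states if its differential annihilates $\mathcal N(x)$ at every point of that set.

**Lemma 4.1.** The dimension of $\mathcal N$ is constant along integral curves of $f$ and of $g$. If $F$ and $F'$ are visible, so are $fF$ and $X_FF'$.

*Proof.* Let $\varphi_t$ be the flow of $f$ or $g$. For $F\in\mathcal L$, all Taylor coefficients of $F\circ\varphi_t$ in $t$ lie in $\mathcal L$. By analyticity, $d\varphi_t$ maps $\mathcal N(x)$ into $\mathcal N(\varphi_tx)$, and reversing time gives equality. This proves the first claim. For visible $F$, it also shows that $d(F\circ\varphi_t)$ annihilates $\mathcal N$. Differentiating in $t$ shows that $fF$ is visible.

By Nagano's theorem [12], a Lie algebra of analytic vector fields has an integral submanifold through every point. Apply this to $\{X_F:F\in\mathcal L\}$. A function is visible exactly when its Hamiltonian field is tangent to these submanifolds. Lie brackets preserve tangency, so Poisson brackets preserve visibility. ∎

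Below, $\delta$ denotes differentiation with respect to the initial state $x$ in a direction $\xi\in\mathcal N(x)$. If $F$ is visible, Lemma 4.1 and Taylor expansion give $\delta F=0$ along the flow of $f$, and along the flow of $X_P$ for any visible $P$.

The branch points enter through the following observation.

**Lemma 4.2.** Let $\alpha,\gamma$ be meromorphic on a plane domain containing $0$. Let $r$ be holomorphic there, with a simple zero and with $r(0)\neq0$. If $\alpha+\gamma/\sqrt r=0$ near $0$, then $\gamma=0$.

*Proof.* The identity $\gamma^2=r\alpha^2$ holds throughout the domain. If $\gamma\not\equiv0$, its two sides have even and odd order at the simple zero. ∎

### 4.2 Separating the first segment

**Lemma 4.3.** Let $a$ be the first segment in Definition 3.1. From any state $(q_0,v_0)$, an integral curve of $f$ or $g$ leads to a state near which $r_a$ is visible. The shape of this state can be taken arbitrarily close to $q_0$.

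*Proof.* In case (a), $r_a=L^2$.

*Case (b).* Let $w$ be the tug of the string at $q_0$. The integral curve of $g$ consists of the states $(q_0,v_0+\tau w)$. For an initial state $(q,v)$ near such a point, with $\tau$ large, let $y(z)$ be the shape at time $z/\tau$ under $f$. Then

$$y''=-\tau^{-2}M^{-1}\nabla V(y),\qquad y(0)=q,\quad y'(0)=v/\tau. \tag{4}$$

Choose a simply connected domain containing $0$ and $z_a=-1/\lambda_a$ on which $r_e(q_0+zw)\neq0$ for all $e\ne a$. Near the corresponding part of the complex line $q_0+zw$, the lengths $l_e$ with $e\neq a$ continue holomorphically. So does $V$, because it does not contain $l_a$.

This line solves (4) with $\tau^{-2}$ replaced by zero and initial data $(q_0,w)$. By holomorphic dependence on data and parameters, for large $\tau$ the solution $y$ and its variation $\delta y$ are holomorphic on a slightly smaller domain, where $y$ is close to the line. By Hurwitz's theorem, $r_a(y(z))$ has a simple zero near $z_a$. Near $z=0$,

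$$0=\delta L=\frac{\delta r_a}{2\sqrt{r_a}}+\sum_{b\in A\setminus\{a\}}\delta l_b .$$

Lemma 4.2 gives $\delta r_a=0$, in particular at $z=0$.

*Case (c).* Put $J_b=h_b\wedge v_b$. Since $fJ_a=-h_a\wedge(M^{-1}\nabla V)_a\neq0$, an arbitrarily short arc of $f$ leads to a state with $J_a\ne0$. We work near this state.

The function $P=fL=\sum_{b\in A}h_b\cdot v_b/l_b$ is visible. Let $z$ be time along $X_P$. Then $q'=w$, the tug of the string. Since the active segments are uncoupled, for $b\in A$ we have

$$h_b'=\beta_{bb}h_b/l_b,\qquad v_b'=-\beta_{bb}v_b^\perp/l_b,$$

where $v_b^\perp$ is the component normal to $h_b$. Thus $h_b/l_b$, $J_b$ and $w$ are constant. Along this flow the visible function $f^2L$ equals

$$\sum_{b\in A}\frac{|J_b|^2}{(l_b+\beta_{bb}z)^3}-\nabla V(q+zw)\cdot w .$$

Its variation is zero. Continue this identity to $z=-l_a/\beta_{aa}=-1/\lambda_a$. By (2) and (c), only the term with $b=a$ is singular there. The coefficient of $(l_a+\beta_{aa}z)^{-4}$ is $-3|J_a|^2\delta l_a$, so $\delta l_a=0$. ∎

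### 4.3 Passing from one segment to the next

The flow of $f$ is itself singular at the branch points of passive segments. For these we use a different flow, along which shapes move on straight lines.

**Lemma 4.4.** Suppose $r_a$ is visible on an open set of states whose shapes are regular, and at which the tug of $a$ isolates $e$. Then $r_e$ is visible there.

*Proof.* Let $w(q)$ be the tug of $a$, $D=w\cdot\nabla$ and $\beta=\beta_{aa}$. The function $P=fr_a/2=h_a\cdot v_a$ is visible. Its field $X_P$ acts as $D$ on functions of $q$, and $X_Pv_a=-\beta v_a$. Since $fP=|v_a|^2-DV$, the function

$$(X_P+2\beta)fP=-(D+2\beta)DV \tag{5}$$

is visible.

The flow of $D$ at time $s$ is $q+zw(q)$, where $1+\beta z=e^{\beta s}$. Write $V(z)$, $L(z)$ and $r_b(z)$ for values along it. By (5), $\delta V$ solves $y_{ss}+2\beta y_s=0$. Hence, for some constants $C_1,C_2$,

$$\delta V(z)=C_1+C_2(1+\beta z)^{-2},\qquad \delta L(z)=0. \tag{6}$$

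By (3), the leading coefficient of $r_e(z)$ is $\beta_{ea}^2r_a$, whose variation is zero. So $\delta r_e(z)$ is a real polynomial of degree at most one. It suffices to show that it vanishes at the non-real point $z_e$.

Choose a simply connected domain containing $0$ and $z_e$, but no zero of any other $r_b(z)$. If $e$ is active, Lemma 4.2 applied to $\delta L(z)=0$ finishes the proof.

If $e$ belongs to the passive member $j$, put

$$\mu(z)=\sum_{b\in j\setminus\{e\}}l_b(z)-l_{0j}.$$

Then $V=V_0+k_j\mu l_e$, where $V_0$, $\mu$ and their variations are holomorphic on the domain. Eq. (6) and Lemma 4.2 give

$$\mu\,\delta r_e+2r_e\,\delta\mu=0. \tag{7}$$

Suppose that $\delta r_e(z_e)\ne0$. Eq. (7) persists along every path avoiding the zeros of the other $r_b$, so every such continuation of $\mu$ vanishes at $z_e$.

If some $b\in j\setminus\{e\}$ had non-real $\lambda_b$, we could insert a loop around $-1/\lambda_b$ alone. This changes the sign of exactly the terms of $\mu$ with rate $\lambda_b$. Their sum is a positive multiple of $\sqrt{(1+z\lambda_b)(1+z\bar\lambda_b)}$, which is nonzero at $z_e$. The two continuations could not both vanish.

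Hence all these rates are real, and $\mu$ is a real polynomial of degree at most one. It vanishes at $z_e$, so it is zero. For a member of one segment this contradicts $l_{0j}>0$. Otherwise, $\mu(0)=0$ says that the elongation of $j$ equals $l_e$, which contradicts regularity. ∎

### 4.4 From lengths to states

**Theorem 4.5.** Under Assumption 2.1, $\mathcal N(q_0,v_0)=0$ for every resolved shape $q_0$ and every velocity $v_0$.

*Proof.* By Lemma 4.1, we may replace $(q_0,v_0)$ by the state given in Lemma 4.3. Near it, Lemma 4.4 makes all the $r_e$ visible in turn.

If $F$ and $F'$ are visible functions of $q$, then so is

$$\Gamma(F,F')=-X_F(fF')=\nabla F^TM^{-1}\nabla F'.$$

With $s_{ab}=h_a\cdot h_b$, direct computation gives

$$\Gamma(r_a,r_b)=4\beta_{ab}s_{ab},$$

$$\Gamma(s_{ab},s_{be})=\beta_{bb}s_{ae}+\beta_{ab}s_{be}+\beta_{be}s_{ab}+\beta_{ae}r_b.$$

The first identity makes $s_{ab}$ visible for coupled pairs. The second extends this along chains, so by Lemma 2.2 all $s_{ab}$ are visible.

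The difference of two pinned ends is a constant vector and a signed sum of the $h_b$. Its inner product with $h_e$ is therefore visible, so it is orthogonal to $\delta h_e$. Since the structure is anchored, $\delta h_e=\theta_e\nu$ for one fixed unit vector $\nu$. Now $\delta s_{ab}=0$ reads

$$\theta_a\,h_b\cdot\nu+\theta_b\,h_a\cdot\nu=0.$$

By regularity, some $b$ has $h_b\cdot\nu\ne0$. Taking $a=b$ gives $\theta_b=0$, and then every $\theta_a=0$. The $c_e$ span $\mathbb R^N$, so $\delta q=0$. Thus the coordinates of $q$ are visible, and so are those of $v=fq$. ∎

## 5. Shape control with one string

### 5.1 Energy wells

Write the tension as a nominal law plus a small input:

$$u=t_0+\kappa L(q)+\sigma(t),\qquad \kappa\ge0,\quad 0\le\sigma\le\varepsilon .$$

For $\kappa=0$ the nominal tension is constant. For $\kappa>0$ and $t_0=-\kappa l_0$, the active string is elastic with rest length $l_0$, and the motor shortens this rest length by $\sigma/\kappa$ at fixed stiffness. The nominal potential is

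$$W=V+t_0L+\tfrac12\kappa L^2.$$

A *well* is a bounded component $\Omega$ of a set $\{W<E\}$ such that $t_0+\kappa L\ge0$ on $\Omega$ and the structure is anchored at almost every shape of $\Omega$. Its states form the set

$$\mathcal X=\{(q,v):q\in\Omega\cap Q,\ \tfrac12v^TMv+W(q)<E\}.$$

For example, an anchored equilibrium with taut strings and positive definite Hessian of $W$ lies in arbitrarily small wells. By Lemma 3.2, the resolved shapes form an open subset of full measure in any well.

For constant $\sigma$, the dynamics are given by the Hamiltonian field $f_\sigma=f+(t_0+\kappa L+\sigma)g$. Since $[\phi g,Y]=\phi[g,Y]-(Y\phi)g$, replacing $f$ by $f_0$ does not change the pointwise span of the ideal generated by $g$. So Theorem 4.5 applies to every pair $f_0,f_\eta$ with $\eta>0$.

We use two classical results on a family of fields whose Lie algebra has full rank on a connected open set $O\subset\mathbb R^m$ [13, Chapters 5 and 8].

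- **Chow–Rashevskii.** Any two points of $O$ are joined by forward and backward arcs of the fields in $O$.
- **Krener.** From any point there is a sequence of $m$ arbitrarily short forward arcs whose endpoint has rank $m$ as a function of their durations. In particular, the forward reachable set has interior points, and so does the backward one.

### 5.2 Open-loop transfer

**Theorem 5.1.** Let Assumption 2.1 hold, let $\Omega$ be a well, and let $\varepsilon>0$. Any state of $\mathcal X$ with resolved shape can be steered exactly to any other such state, in finite time and within $\mathcal X$, by a piecewise constant input $\sigma\in[0,\varepsilon]$.

*Proof.* **Recurrence.** For constant $\sigma\geq0$, put

$$\mathcal X_\sigma=\{x\in\mathcal X:\tfrac12v^TMv+W+\sigma L<E\}.$$

Since $\sigma L\ge0$, conservation of energy keeps a motion of $f_\sigma$ in this bounded set unless a segment collapses to a point. The force is locally Lipschitz on $Q$, also where strings go slack, so the flow preserves volume.

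Collapse occurs only for a null set of initial states. Indeed, divide $[0,T]$ into $m$ equal parts. Speeds are bounded, so a motion that collapses by time $T$ has a segment of length $O(1/m)$ at an earlier division time. States with so short a segment have volume $O(m^{-d})$. The initial states in question therefore have volume $O(m^{1-d})$, which tends to zero. By Poincaré's theorem, almost every point of $\mathcal X_\sigma$ is recurrent.

**Nearby states.** Fix a state with resolved shape. Choose $\eta\in(0,\varepsilon]$ so small that it has a connected open neighborhood $O\subset\mathcal X_\eta$ with resolved shapes. For $x\in O$, let $R$ be the interior of the set reachable from $x$ within $\mathcal X$. By Krener's theorem, $R$ meets $O$. Both $R$ and its closure are preserved by forward arcs of $f_0$ and $f_\eta$ in $\mathcal X$.

The closure is also preserved by backward arcs in $O$. Let $\varphi$ be either flow, and consider such an arc from $y\in\bar R$ to $\varphi_{-s}y$. Take a nonempty open set $B\subset R$ close to $y$. A recurrent point of $\varphi_{-s}B$ is in $B$ at time $s$ and returns to $\varphi_{-s}B$ later. Hence $R$ meets $\varphi_{-s}B$, and $\varphi_{-s}y\in\bar R$.

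The Chow–Rashevskii theorem now gives $O\subset\bar R$. For $y\in O$, the set of states that reach $y$ within $O$ has interior points, so it meets $R$. Thus any two states of $O$ can be reached from each other.

**Distant states.** Among the states with resolved shape, the classes of mutual reachability are therefore open. The admissible velocities at one shape form an ellipsoid, which is connected. So each resolved shape determines one class.

Fix any $\bar q\in\Omega\cap Q$, resolved or not. For small $T$, and $q_1,q_2$ within distance $T^2$ of $\bar q$, the contraction principle solves

$$q(t)=q_1+\frac tT(q_2-q_1)+\int_0^TG(t,s)M^{-1}\nabla W(q(s))\,ds,$$

where $G$ is the Dirichlet Green function of $-d^2/dt^2$. This is a motion from $q_1$ to $q_2$ with $\sigma=0$ and speed $O(T)$, so it lies in $\mathcal X$ for small $T$.

All resolved shapes near $\bar q$ thus determine the same class. They are dense in the connected set $\Omega\cap Q$, so there is only one class. ∎

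**Corollary 5.2.** Under Assumption 2.1, suppose that the structure is anchored and unloaded, and that all its string segments are active. For any $t_0,\varepsilon>0$, tensions in $[t_0,t_0+\varepsilon]$ steer between any two states with resolved shapes.

*Proof.* Take $\kappa=0$. Every free node is joined to a pin by bars and active segments, so $W\to\infty$ as $|q|\to\infty$. For large $E$, the two states lie in one set $\mathcal X$. ∎

### 5.3 Closed-loop control

Holding a shape at rest requires $\nabla V+u\nabla L=0$, which one tension cannot arrange at a general shape. One motor can, however, visit prescribed shapes periodically, using only the length of its own string for feedback.

**Theorem 5.3.** In the setting of Theorem 5.1, let $x_1,\dots,x_m\in\mathcal X$ have resolved shapes.

1. There is an arbitrarily short input with $2n$ switches such that the values of $L$ at the switching instants are local coordinates for the initial state near $x_1$. For the initial state $x_1$, the final state is a local diffeomorphism of the switching instants.
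2. There is a periodic input with a periodic motion in $\mathcal X$ through $x_1,\dots,x_m$. A feedback that reads $L$ at $2n$ instants and shifts $2n$ switching instants returns every motion starting near $x_1$ exactly to this periodic motion within one period.

*Proof.* For small $\eta>0$, the fields $\partial_t+f_0$ and $\partial_t+f_\eta$ have Lie rank $2n+1$ near $(0,x_1)$. Apply Krener's theorem and fix the total time $T$. This gives switching instants $t_1<\dots<t_{2n}<T$ for which the vectors $\partial x(T)/\partial t_i$ form a basis.

Let $\psi_t$ be the flow under this input. It is symplectic, so

$$\frac{\partial x(T)}{\partial t_i}=\pm\eta\;d\psi_T\,(d\psi_{t_i})^{-1}X_L(\psi_{t_i}x_1)=\pm\eta\;d\psi_T\,X_{L\circ\psi_{t_i}}(x_1).$$

Hence the $2n$ functions $L\circ\psi_{t_i}$ have independent differentials at $x_1$. This proves part 1.

For part 2, start at $x_1$ with two such inputs in succession. Use Theorem 5.1 to continue through $x_2,\dots,x_m$ and back to $x_1$. For a nearby initial state, the readings taken during the first input determine that state, and hence the state at the start of the second input. The implicit function theorem then gives switching instants for the second input that end on the nominal motion. ∎

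### 5.4 Damping and other neglected effects

**Proposition 5.4.**

1. Add to (1) a damping force $-\zeta B(q)v$, with $B$ analytic near a resolved shape. At any given state with this shape, both rank conditions hold for all but finitely many $\zeta$.
2. Fix two states as in Theorem 5.1, and add to the state equation a locally Lipschitz term $\zeta Y(x,\sigma)$. For all sufficiently small $\zeta$, the first state can still be steered exactly to the second.

*Proof.* Each rank condition is witnessed at $\zeta=0$ by a nonzero determinant, formed from finitely many Lie brackets or differentials. This determinant is a polynomial in $\zeta$, which proves part 1.

For part 2, begin the transfer with an input from Theorem 5.3(1). Let $\Psi_\zeta$ map its switching instants to the end state of the whole transfer. Then $\Psi_0$ is a local homeomorphism onto a neighborhood of the target $y$, and $\Psi_\zeta\to\Psi_0$ locally uniformly. For small $\zeta$, the map $z\mapsto y+z-\Psi_\zeta(\Psi_0^{-1}z)$ sends a small closed ball around $y$ into itself. Brouwer's theorem gives a fixed point, and hence the required instants. ∎

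## 6. Examples

### 6.1 A guyed mast with an uncontrollable linearization

Place one free node of unit mass at the origin of $\mathbb R^3$, with no load. Three strings with unit tension join it to $(1,0,0)$, $(0,2,0)$ and $(0,0,3)$. A bar with compression $\sqrt3$ joins it to $(4,4,4)$. This is an equilibrium.

Let the first string be active, with $t_0=1$ and $\kappa=0$. Give the other members stiffnesses $k_2=k_3+\frac16$, $k_3>\frac13$ and $k_4>0$. Their rest lengths are then positive. With $\mathbf 1=(1,1,1)^T$, the Hessian of $W$ at the origin is

$$\operatorname{diag}\left(\tfrac7{12},\ \tfrac54+k_3,\ \tfrac54+k_3\right)+\tfrac13\left(k_4+\tfrac14\right)\mathbf 1\mathbf 1^T .$$

It is positive definite, and its eigenvector $(0,1,-1)$ is orthogonal to $\nabla L=(-1,0,0)$. In the linearized model, this mode is neither controllable nor observable.

Under the tug of the first string, the other three segments turn. The moduli $|\lambda_e|$ are $1$, $1/2$, $1/3$ and $1/(4\sqrt3)$, which are distinct. So the origin and all nearby shapes are resolved. By Theorem 5.1, the nonlinear system can be steered between *any* two states of a sufficiently small well.

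### 6.2 Two obstructions

Move the second pin of the mast to $(0,1,0)$, and cluster the first two strings into the active one. Eq. (1) is now invariant under exchanging the first two coordinates. A motion starting at rest in the mirror plane stays there for every input. Hence some shapes must be excluded from Theorems 4.5 and 5.1.

Positive rest lengths are also needed. Take two free nodes of equal lumped mass, neither on the active string. Join them only to the same neighbors, by identical springs of zero rest length. The difference of their positions then obeys a linear equation in which the input does not appear.

### 6.3 The two-stage tower

The clustered tower of [1] has eight free nodes, four non-collinear pinned nodes and four clustered strings. It is anchored while its strings are taut. Consider it under Assumption 2.1, with three motors locked, in a small well around any stable equilibrium as in Section 5.1. The remaining motor steers the 48-dimensional state between any two values whose shapes avoid a null set. Near any such state, 48 length readings at that motor determine all positions and velocities.

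## 7. Conclusion

In the undamped model, clustering and the removal of motors cost an anchored tensegrity neither controllability within an energy well nor local observability, outside a null set of shapes. One tension and one length suffice for every choice of masses and stiffnesses, and a finite test certifies a given shape. The result comes from geometric nonlinearity and can be absent from the linearized model. The proof gives no bound on the transfer time or on the sensitivity to measurement noise. Such bounds, global transfers under strong damping, and free-floating structures are not treated here.

## References

[1] S. Ma, M. Chen, R. E. Skelton, Dynamics and control of clustered tensegrity systems, arXiv:2110.09898.

[2] K. W. Moored, H. Bart-Smith, Investigation of clustered actuation in tensegrity structures, *Int. J. Solids Struct.* 46 (2009) 3272–3281.

[3] Z. Kan, H. Peng, B. Chen, W. Zhong, Nonlinear dynamic and deployment analysis of clustered tensegrity structures using a positional formulation FEM, *Compos. Struct.* 187 (2018).

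[4] R. Goyal, M. Majji, R. E. Skelton, Integrating structure, information architecture and control design: application to tensegrity systems, arXiv:2011.10838.

[5] A. Sarychev, Controlling multiparticle system on the line, II: periodic case, arXiv:0812.0997.

[6] N. Cuneo, J.-P. Eckmann, Controlling general polynomial networks, arXiv:1301.1235.

[7] N. Cuneo, J.-P. Eckmann, M. Hairer, L. Rey-Bellet, Non-equilibrium steady states for networks of oscillators, arXiv:1712.09413.

[8] I. Gkioulekas, S. J. Gortler, L. Theran, T. Zickler, Linear symmetries of the unsquared measurement variety, arXiv:2007.12649.

[9] C. Lobry, Controllability of nonlinear systems on compact manifolds, *SIAM J. Control* 12 (1974).

[10] B. Bonnard, Contrôlabilité des systèmes non linéaires, *C. R. Acad. Sci. Paris* 292 (1981).

[11] A. J. van der Schaft, Controllability and observability for affine nonlinear Hamiltonian systems, *IEEE Trans. Automat. Control* 27 (1982).

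[12] T. Nagano, Linear differential systems with singularities and an application to transitive Lie algebras, *J. Math. Soc. Japan* 18 (1966).

[13] A. A. Agrachev, Yu. L. Sachkov, *Control Theory from the Geometric Viewpoint*, Springer, 2004.
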